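# On the Mean Square Error Attainable with a Fixed Kernel for Smooth Functions on an Interval

Claude

*Autonomous unpublished manuscript*

Convolution type estimates of very smooth regression functions on $[0,1]$ converge rapidly if the order of the kernel grows with the sample size. We determine when one fixed kernel $K\in L_2(\mathbb R)$, used with nonrandom bandwidths $b\to0$, $nb\to\infty$, can do as well. For the class of functions with all derivatives bounded by 1, growing orders give a maximal mean square error $O(\kappa_n/n)$ at an interior point, where $\kappa_n=\log n/\log\log n$. A fixed kernel can give $O(r_n/n)$, with $r_n$ nondecreasing, if and only if $\sum(\kappa_n/r_n)^2/(n\log n)<\infty$. For the Carleman classes $|g^{(k)}|\le m_1\cdots m_k$ with $m_k/k\ge1$ nondecreasing and $m_{2k}=O(m_k)$, a fixed kernel can attain the optimal rate of linear estimates if and only if $\sum k^{p-1}/m_k^p<\infty$. Here $p=2$ for one interior point, $p=3/2$ for a compact interior interval with local bandwidths, and $p=1$ for such an interval with a common bandwidth.

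## 1. Introduction

Consider the regression model
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent errors of mean zero and variance $0<\sigma^2<\infty$. By a *kernel* we mean any real function $K\in L_2(\mathbb R)$, and we put $V(K)=\int K^2$. For $0<t<1$, the kernel estimate with bandwidth $b$ is
$$g_n(t)=\frac1b\sum_{i=1}^n\int_{s_{i-1}}^{s_i}K\Big(\frac{t-u}b\Big)du\;Y_i,\tag{1}$$
where $s_0=0$, $s_n=1$, and $s_i=(2i+1)/(2n)$ otherwise. We study its maximal mean square error
$$\mathrm{MSE}_n(t)=\sup_{g\in\mathcal G}E(g_n(t)-g(t))^2$$
over the classes
$$\mathcal G=\mathcal G(M)=\{g\in\mathcal C^\infty([0,1]):|g^{(k)}|\le M_k\text{ for all }k\ge0\}.$$
The class with $M_k\equiv1$ is denoted by $\mathcal G_0$.

Müller [10] observed that no compactly supported kernel has infinite order. He rejected the Fourier integral kernel of Davis [3] because its tails cause boundary effects. Instead he used kernels $\psi_k$ on $[-1,1]$ of even order $k=k(n)\to\infty$, for which $V(\psi_k)\sim k/\pi$. On $\mathcal G_0$ this method gives the rate
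$$\kappa_n/n,\qquad \kappa_n=\log n/\log\log n.$$
For related minimax results see Ibragimov [5] and Zhu [12].

Is it necessary to change the kernel with $n$? There is much room between compact support and the tails of the Fourier integral kernel. On the whole line, one integrable kernel whose Fourier transform equals 1 near the origin adapts to arbitrarily high smoothness. See Devroye [4], Politis and Romano [11], and Chacón, Montanero and Nogales [2, Theorem 5], where the rate $(\log n)/n$ is obtained for analytic densities. McMurry and Politis [9] used such kernels for regression on an interval, controlling the boundary effects by tails that decrease faster than any power. To our knowledge, it has not been determined what the best fixed kernel can achieve on an interval.

We answer this question for $\mathcal G_0$ at a given point (Theorem 2), and for regular Carleman classes both at a point and on an interior interval (Theorem 3). The kernel may be adapted to the class and to the set of points, but not to $n$. Bandwidths for a fixed kernel are always nonrandom and satisfy the usual conditions
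$$b\to0,\qquad nb\to\infty.\tag{2}$$
No fixed kernel attains Müller's rate on $\mathcal G_0$, or the rate $(\log n)/n$ on the analytic class $M_k=k!$, even at one point. For the regular classes, with a common bandwidth on an interior interval, the kernel has to change with $n$ exactly when the class is quasi-analytic. Local bandwidths and single points lead to two further thresholds inside the quasi-analytic range.

The underlying deterministic problem is as follows. With $R=1/b$, the estimate (1) uses $K$ only on the window
$$I(t,R)=[(t-1)R,\;tR].$$
For such a window $I$ put
$$\Delta_I(f)=\int_I f(u)K(u)\,du-f(0).$$
We say that $K$ has *order at least $k$ on $I$* if $\Delta_I$ annihilates the polynomials of degree less than $k$. On one window this forces $V(K)$ to be at least of order $k/R$ [10, Lemma 2]. In Section 2 we prescribe orders $k_j$ on windows of lengths $R_j$, where $R_{j+1}\ge2R_j$. The least possible $V(K)$ is then of the exact order $(\sum k_j^2/R_j^2)^{1/2}$.

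The squares are related to Beurling's gap theorem [8, Chap. VII]: a nonzero finite measure that vanishes on disjoint intervals $(a_j,a_j+d_j)$, with $a_j\to\infty$ and $\sum(d_j/a_j)^2=\infty$, has no gap in its spectrum. For converse results see Benedicks [1]. From that theory we borrow the estimation of Cauchy transforms by harmonic measure and the use of outer functions as damping factors. The sufficiency part of Theorem 3(iii) is in substance a construction of Ingham's type [6]. In the problem of prescribed orders, however, neither a gap in the support nor a gap in the spectrum is given, and the moment conditions have to be met exactly.

## 2. Kernels of Prescribed Orders on Nested Intervals

Throughout, $T\subset(0,1)$ is a compact interval of positive length, and $t\in T$. In this section $c$, $C$ and $R_0$ are positive constants depending at most on $T$. We write $z=x+iy$, and $[\,\cdot\,]$ for the integer part.

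We begin with lower bounds. Let $V(K)\le1$, put $d\mu=K(u)\,du-\delta_0$, and define
$$H_K(z)=\int\frac{d\mu(u)}{u-z}=\frac1z+\int\frac{K(u)}{u-z}\,du .$$
The Cauchy–Schwarz inequality gives $|H_K(z)-1/z|\le2|y|^{-1/2}$. It also gives, for a measurable set $A$ at distance $d\ge6$ from $z$,
$$\Big|\int_A\frac{d\mu(u)}{u-z}\Big|\le2d^{-1/2}+d^{-1}<1.\tag{3}$$
For $\rho\ge1$ let $D(\rho)=\{z:|z-6i|\le\rho,\ y\ge6\}$. Let $\gamma(K,\rho)$ be the largest $\gamma$ such that
$$|H_K(z)|\le e^{-\gamma(y-6)}\quad\text{on }D(\rho).$$
This quantity is nonincreasing in $\rho$, and for an absolute constant $C_0\ge1$,
$$0\le\gamma(K,\rho)\le C_0.\tag{4}$$
Indeed, the functions $H_K$ form a normal family in $y>0$. If $\gamma(K,1)$ were unbounded, some limit would vanish identically, whereas $|H_K(i/25)|\ge15$.

We shall show that each window on which $K$ is accurate forces $\gamma(K,\rho)$ to increase as $\rho$ decreases. By (4), the increments must be summable.

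**Lemma 1.** *There is a constant $0<\eta<1$ with the following property. Let $V(K)\le1$, $R\ge R_0$, $I=I(t,R)$, and*
$$0<\gamma\le\gamma(K,4R),\qquad k\ge(\log R)^2,\qquad\lambda:=k/\gamma\le R/24.$$
*Let $Q$ be entire, with $|Q(z)|\le e^{\gamma|y|}$ on the boundary $\Gamma$ of $I\times[-R,R]$. Assume that*
$$|Q(z)|\ge e^k,\qquad\Big|\Delta_I\Big(\frac{Q(\cdot)-Q(z)}{\cdot-z}\Big)\Big|\le1\tag{5}$$
*for all real $z$ whose distance from an endpoint of $I$ lies in $[6\lambda,12\lambda]$. Then, for either endpoint $a$,*
$$-\log|H_K(z)|-\gamma(y-6)\ge\eta k\qquad\text{if }y=6+\eta\lambda,\quad|x-a|\le\eta\lambda/4.$$

*Proof.* By symmetry we may take $a$ to be the right endpoint. Both $k$ and $\lambda\ge k/C_0$ are large when $R_0$ is large. Write $H_K=H_{\rm in}+H_{\rm out}$, the two terms being the Cauchy transforms of $\mu$ restricted to $I$ and to its complement. By Fubini's theorem,
$$J(z):=\frac1{2\pi i}\oint_\Gamma\frac{H_K(w)}{w-z}\,dw$$
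equals $H_{\rm out}(z)$ inside $\Gamma$ and $-H_{\rm in}(z)$ outside. The interchange is allowed because $u\mapsto\oint_\Gamma|dw|/|u-w|$ is in $L_2$. In the same way,
$$Q(z)J(z)=\frac1{2\pi i}\oint_\Gamma\frac{Q(w)H_K(w)}{w-z}\,dw+\Delta_I\Big(\frac{Q(\cdot)-Q(z)}{\cdot-z}\Big).$$
Since $H_K(\bar w)=\overline{H_K(w)}$, the hypotheses and (4) give $|QH_K|\le C(1+|\operatorname{Im}w|^{-1/2})$ on $\Gamma$. At the points in (5) we therefore have
$$|J(z)|\le CRe^{-k}\le e^{-k/2}.$$

Take two sectors of radius $13\lambda$ and half-angle $3\pi/4$, symmetric about the real axis. The first has vertex $a+12$ and opens to the right. The second has vertex $a-12$ and opens to the left. By (3), $|H_{\rm in}|\le1$ in the first and $|H_{\rm out}|\le1$ in the second. Each function is at most $e^{-k/2}$ on the segment of its axis at distances $6\lambda$ to $11\lambda$ from the vertex.

Consider a point at distance $r\le\lambda$ from the vertex and at angle at most $2\pi/3$ from the axis. There the harmonic measure of the segment is at least $c(r/\lambda)^{2/3}$. This follows by mapping the sector onto a half-disc with the power $2/3$ and applying Hopf's boundary lemma.

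If $\eta\lambda\ge48$, the points in the assertion satisfy the angle condition for both sectors, with $\eta\lambda\le r\le2\eta\lambda$. The two-constants theorem gives
$$-\log|H_K(z)|-\gamma(y-6)\ge c\eta^{2/3}k-\log2-\eta k.$$
Choose $\eta<1/2$ with $c\eta^{2/3}\ge3\eta$, and then take $R_0$ large. ∎

**Lemma 2.** *Let $v$ be superharmonic near $D(4\rho)$ and nonnegative on it. Let $\Sigma\subset[-2\rho,2\rho]$ be a finite union of intervals, and let $0<d\le\rho/2$. If $v\ge A>0$ on $\Sigma+i(6+d)$, then*
$$v(z)\ge cA|\Sigma|\rho^{-2}(y-6)\quad\text{on }D(2\rho).$$

*Proof.* The rectangle $|x|<3\rho$, $d<y-6<d+2\rho$ lies in $D(4\rho)$. Its Poisson kernel gives $v\ge cA|\Sigma|/\rho$ on the disc of radius $\rho/4$ about $i(6+3\rho/2)$. By scaling and Hopf's lemma, the harmonic measure of this disc in $D(4\rho)$ is at least $c(y-6)/\rho$ on $D(2\rho)$. ∎

**Lemma 3.** *Let $V(K)\le1$, $R_1\ge R_0$, $R_{j+1}\ge2R_j$ and $I_j=I(t,R_j)$. Let $0\le k_j\le R_j$ be integers such that*
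$$|\Delta_{I_j}(P)|\le R_j^{-k_j}\max_{I_j}|P|\tag{6}$$
*for all real polynomials $P$ of degree less than $2k_j$. Then $\sum k_j^2/R_j^2\le C$.*

*Proof.* As $K$ is real, (6) extends to complex polynomials. We may discard the terms with $k_j<R_j^{1/2}$ and assume that the sequence is finite. Let $K_j$ be the restriction of $K$ to $I_j$, and put
$$e_j=k_j/R_j,\qquad\gamma_j=\max_{l\ge j}\gamma(K_l,2R_j).$$
After the last index put $\gamma_j=0$. By (4) it suffices to prove
$$\gamma_j^2\ge\gamma_{j+1}^2+ce_j^2.\tag{7}$$

Write $R=R_j$. For $|z|\ge4R$, apply (6) to the first term on the right of
$$\frac1{u-z}=\frac{1-(u/z)^{k_j}}{u-z}+\frac{(u/z)^{k_j}}{u-z}.$$
This gives $|H_{K_j}(z)|\le R^{-k_j}+4^{-k_j}R^{-1/2}\le e^{-k_j}$. The maximum principle in $D(4R)$ now yields $\gamma_j\ge e_j/4$. Hence (7) holds if $\gamma_{j+1}<e_j/8$.

Otherwise put $\gamma=\gamma_{j+1}$, choose $l>j$ with $\gamma\le\gamma(K_l,4R)$, and let $k=[k_j/192]$. Then $\lambda=k/\gamma\le R/24$. With $I_j=[a_1,a_2]$ we apply Lemma 1 to $K_l$ and
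$$Q(z)=\Big(\frac{(z-a_1)(z-a_2)}{R\lambda}\Big)^k.$$
On $\Gamma$ we have $|Q|\le(2|y|/\lambda)^k\le e^{\gamma|y|}$. At the points in (5) we have $|Q|\ge3^k$. The difference quotient in (5) has degree $2k-1$ and is bounded on $I_j$ by $2kR^{k-1}\le R^{k_j}$, so (6) gives the remaining hypothesis.

Lemma 2, applied to $v=-\log|H_{K_l}|-\gamma(y-6)$ with $\rho=R$, now shows that
$$\gamma_j\ge\gamma+ck\lambda/R^2\ge\gamma+c'e_j^2/\gamma.$$
Squaring gives (7). ∎

For upper bounds we construct the Cauchy transform first and recover the kernel from it. For real $a\ne0$ and integers $q\ge0$ put
$$L_{a,q}H=\int_0^\infty\frac{y^q}{q!}H(a+iy)\,dy.$$

**Lemma 4.** *Let $H$ be analytic for $y>0$, let $H(z)-1/z$ be continuous for $y\ge0$, and suppose that*
$$|H(z)|\le\frac{Ae^{-y}}{|z|(1+|z|)}.$$
*Put $K=\pi^{-1}\operatorname{Im}H$ on the real line. Then for every window $I$, every $k\ge1$ and every $f\in\mathcal C^k(I)$,*
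$$|\Delta_I(f)|\le CA\max_I|f^{(k)}|+\sum_{a\in\partial I}\ \sum_{q<k}|L_{a,q}H|\,|f^{(q)}(a)|.$$

*Proof.* The functions
$$H^{[q]}(z)=(-i)^q\int_0^\infty\frac{s^{q-1}}{(q-1)!}H(z+is)\,ds,\qquad q\ge1,$$
are successive primitives of $H$. Put $F_q=\pi^{-1}\operatorname{Im}H^{[q]}$ on the real line. Since $H^{[1]}-\log z$ is continuous at 0, we have $dF_1=K\,du-\delta_0$. The other $F_q$ are continuous, with $F_{q+1}'=F_q$. Moreover $|F_{q+1}(a)|\le|L_{a,q}H|$.

Finally, $\int|H(x+is)|\,dx\le CAe^{-s}(1+s^{-1/2})$, so that $\int|F_k|\le CA$ uniformly in $k$. Integrate by parts $k$ times. ∎

Fix $\chi\in\mathcal C^\infty$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For a real point $a$ and a width $0<w_a\le|a|/2$ define
$$h(z)=\frac1{\pi i}\int\frac{\chi(u)}{u-z}\,du,\qquad h_a(z)=w_a\Big[h\Big(\frac{z-a}{w_a}\Big)-h\Big(\frac{-a}{w_a}\Big)\Big].$$
These functions extend smoothly to $y\ge0$, and $\operatorname{Re}h$ is the Poisson integral of $\chi$. Thus $h_a(0)=0$, $\operatorname{Re}h_a\ge0$, and $\operatorname{Re}h_a(x)=0$ for $|x-a|\ge w_a$. Furthermore
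$$|h_a'(z)|\le\frac{Cw_a^2}{w_a^2+|z-a|^2},\tag{8}$$
$$|e^{-h_a(z)}|\le e^{-w_a/4+y/2}\qquad\text{if }|x-a|\le w_a/2.\tag{9}$$
For (9), note that $\operatorname{Re}h_a\ge w_a/4$ when $y\le w_a/2$, while for larger $y$ the right side exceeds 1.

Given a locally finite family of such points with $\sum w_a^2/a^2<\infty$ and $\sup_{y\ge0}\sum|h_a'|<\infty$, put
$$H_0(z)=\frac{ie^{iz}}{z(z+i)}\exp\Big(-\sum_ah_a(z)\Big).\tag{10}$$
The function $zH_0(z)$ has a bounded derivative, is analytic at 0, and equals 1 there. Hence $H_0$ satisfies the assumptions of Lemma 4 with $A=2$, and $\operatorname{Im}H_0$ is Lipschitz continuous and integrable on the real line.

**Theorem 1.** *Let $R_j>0$ be a finite or infinite sequence with $R_{j+1}\ge2R_j$, let $k_j\ge1$ be integers, and put*
$$S=\Big(\sum_jk_j^2/R_j^2\Big)^{1/2}.$$

(i) *Every kernel of order at least $k_j$ on $I(t,R_j)$ for all $j$ satisfies $V(K)\ge cS$. In particular, there is none if $S=\infty$.*

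(ii) *If $S<\infty$, there is such a kernel which is Lipschitz continuous and satisfies $\int|K|\le C$ and $V(K)\le CS$.*

*Proof.* Replacing $K(u)$ by $sK(su)$ and $R_j$ by $R_j/s$ multiplies both $V(K)$ and $S$ by $s$, and preserves $\int|K|$.

(i) Assume $V(K)=1$. The minimum variance kernels of even order $k$ on $[-1,1]$ have $V\sim k/\pi$ [10, Lemma 2(ii)]. They also minimize $V$ in $L_2$, since projection onto the polynomials of degree less than $k$ preserves the moment conditions. Together with the Cauchy–Schwarz inequality for $k_j=1$, this gives $k_j\le CR_j$. So the terms with $R_j<R_0$ have a bounded sum. To the others apply Lemma 3, with $\min([k_j/2],[R_j])$ in place of $k_j$.

(ii) We may give $S$ any small fixed value. Let $\mathcal A$ be the set of endpoints of the windows. Distinct points of $\mathcal A$ satisfy
$$|a-a'|\ge\tfrac12\max(|a|,|a'|).\tag{11}$$
For an endpoint $a$ of the $j$th window put
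$$k_a=\max(k_j,\lceil|a|^{1/2}\rceil),\qquad w_a=Nk_a,$$
where $N$ will be a large constant. Since $R_1\ge1/S$,
$$\zeta:=\sum_aw_a^2/a^2\le CN^2(S^2+S).$$
We take $S$ so small that $\zeta\le1/4$ and all $|a|\ge1$. The constants below do not depend on $N$.

By (11), each $z$ satisfies $|z-a|\ge|a|/4$ for all but at most one $a$. Hence $\sum|h_a'|\le C$ by (8). For the function (10), inequality (9) gives
$$|L_{a,q}H_0|\le(2e^{-N/4})^{k_a},\qquad q<k_a.\tag{12}$$
We shall correct $H_0$ so that these numbers vanish.

Fix $a$, write $k=k_a$, and for $q<k$ put
$$U_{a,q}(z)=\int_1^2e^{i\xi(z-a)}(\xi-1)^2(2-\xi)^2P_q(1/\xi)\,d\xi.$$
Here $P_q$ is the polynomial of degree less than $k$ for which $L_{a,q'}U_{a,q}=\delta_{qq'}$ for all $q'<k$. Since $L_{a,q'}e^{i\xi(\cdot-a)}=\xi^{-q'-1}$, the matrix of this system is the Gram matrix of the first $k$ monomials for a fixed weight on $[\frac12,1]$. Its least eigenvalue is at least $C^{-k}$, as one sees by expanding in Legendre polynomials on a subinterval. So the coefficients of $P_q$ are at most $C^k$. Two integrations by parts, together with $|a|\le k^2$, give
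$$|U_{a,q}(z)|+|U_{a,q}'(z)|\le C^ke^{-y}(1+|z|)^{-2}.$$

To make the correction small above the other points of $\mathcal A$, define
$$\varphi(z)=\exp\Big(-\frac1k\sum_{a'\ne a}\big(h_{a'}(z)-h_{a'}(a)\big)\Big),\qquad
\Theta_a=\sum_{l=k}^{2k-1}\binom{2k-1}{l}\varphi^l(1-\varphi)^{2k-1-l}.$$
By (11) the numbers $h_{a'}(a)$ are purely imaginary, so $|\varphi|\le1$. It follows that
$$|\Theta_a|\le8^k|\varphi|^k,\qquad|1-\Theta_a|\le8^k|1-\varphi|^k,\qquad|\Theta_a'|\le C^k.$$
By (8) and (11), $|1-\varphi(a+iy)|\le C\zeta y/k$. Therefore
$$|1-\Theta_a(a+iy)|\le(C\zeta)^ke^{y/2}.$$
For $a'\ne a$, (9) gives $|\Theta_a(a'+iy)|\le8^ke^{-Nk_{a'}/4+y/2}$.

Put $G_{a,q}=\Theta_aU_{a,q}$. We have shown that, with one constant $C_1\ge1$,
$$\begin{aligned}
|G_{a,q}(z)|+|G_{a,q}'(z)|&\le C_1^{k_a}e^{-y}(1+|z|)^{-2},\\
|L_{a,q'}G_{a,q}-\delta_{qq'}|&\le(C_1\zeta)^{k_a}&&(q'<k_a),\\
|L_{a',q'}G_{a,q}|&\le C_1^{k_a}(2e^{-N/4})^{k_{a'}}&&(a'\ne a,\ q'<k_{a'}).
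\end{aligned}$$
Give the complex arrays $d=(d_{a,q})_{a\in\mathcal A,\,q<k_a}$ the norm $\|d\|=\sum C_1^{k_a}|d_{a,q}|$. On this space the matrix $(L_{a',q'}G_{a,q})$ differs from the identity by an operator of norm at most
$$\sup_{k\ge1}k(C_1\zeta)^k+\sum_ak_a(2C_1e^{-N/4})^{k_a}.$$
Since $k_a\ge2^{(j-1)/2}$ at the $j$th window, we can fix $N$ so that the second term is at most $1/4$. We then fix $S$ so that the first is at most $1/4$. By (12) and the Neumann series, there is an array with $\|d\|\le1$ such that
$$H=H_0+\sum d_{a,q}G_{a,q}$$
satisfies $L_{a,q}H=0$ for all $a\in\mathcal A$ and $q<k_a$.

By Lemma 4, $K=\pi^{-1}\operatorname{Im}H$ has the required orders. It is Lipschitz continuous, and $|K(u)|\le C/(1+u^2)$. Rescaling completes the proof. ∎

## 3. Rates of Convergence for a Fixed Kernel

From now on constants may also depend on the class, on $\sigma^2$, and on the kernel and bandwidth sequences under discussion. Put
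$$\beta(t,R)=\sup_{g\in\mathcal G}\big|\Delta_{I(t,R)}\big(g(t-\cdot/R)\big)\big|.$$

**Lemma 5.** *With $R=1/b$,*
$$\Big|\sup_{g\in\mathcal G}|Eg_n(t)-g(t)|-\beta(t,R)\Big|\le\frac{M_1(RV(K))^{1/2}}n,\qquad\operatorname{var}g_n(t)\le\frac{2\sigma^2V(K)R}n.$$
*If $K$ and $t$ are fixed and (2) holds, then $\liminf\,(n/R)\operatorname{var}g_n(t)\ge\sigma^2V(K)$.*

*Proof.* On the $i$th cell, $|g(u)-g(i/n)|\le M_1/n$. The weights in (1) are the integrals of $K$ over a partition of $I(t,R)$ into intervals of length at most $2R/n$. The first two bounds thus follow from the Cauchy–Schwarz inequality. All but the two outer intervals have length $R/n$. Under (2), the step function formed by the averages of $K$ over these inner intervals tends to $K$ in $L_2(\mathbb R)$. This gives the last assertion. ∎

In particular, if $K\ne0$, then $\mathrm{MSE}_n(t)=O(r_n/n)$ is equivalent to
$$R=O(r_n),\qquad\beta(t,R)^2=O(r_n/n).\tag{13}$$
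The kernel $K=0$ is inconsistent. In the proofs of necessity we may therefore rescale so that $V(K)=1$.

**Theorem 2.** *Let $\mathcal G=\mathcal G_0$ and $0<t<1$, and let $r_n>0$ be ultimately nondecreasing. There are a fixed kernel and bandwidths satisfying (2) with $\mathrm{MSE}_n(t)=O(r_n/n)$ if and only if*
$$\sum_{n\ge3}\frac1{n\log n}\Big(\frac{\kappa_n}{r_n}\Big)^2<\infty.\tag{14}$$
*The kernel can then be chosen Lipschitz continuous and in $L_1$.*

*Proof.* The terms of (14) with $r_n\ge(\log n)^2$ always have a finite sum. We shall also use
$$\sum_{3\le n\le N}\frac{\kappa_n^2}{n\log n}\asymp\kappa_N^2.\tag{15}$$

Assume (14). Then $r_n\to\infty$, and we may replace $r_n$ by $\min(r_n,(\log n)^2)$. For large $j$ let $n_j$ be the largest $n$ with $r_n\le2^j$. Put $k_j=\lceil2\kappa_{n_j}\rceil$, so that $k_j!\ge n_j$. By (15),
$$\sum_jk_j^24^{-j}\le C\sum_n\frac{\kappa_n^2}{n\log n}\sum_{j:\,2^j\ge r_n}4^{-j}<\infty.$$
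Take the kernel of Theorem 1(ii) with $R_j=2^j$, and use $b=2^{-j}$ when $2^{j-1}<r_n\le2^j$. Taylor's formula gives
$$\beta(t,2^j)\le\frac1{k_j!}\int|K|\le\frac Cn.$$
Thus (2) and (13) hold.

Conversely, suppose that (13) holds with $R=R(n)\to\infty$. Consider only large $n$ with $r_n\le(\log n)^2$. For these, $R\le(\log n)^3$ and $\beta(t,R)\le n^{-1/3}$. Put
$$k=\min([\kappa_n/21],[R]).$$
By Markov's inequality, a polynomial of degree less than $2k$ that is bounded by 1 on $[0,1]$ has all derivatives bounded by $(8k^2)^{2k}\le(\log n)^{4k}$. Hence, for $I=I(t,R)$ and $\deg P<2k$,
$$|\Delta_I(P)|\le(\log n)^{4k}n^{-1/3}\max_I|P|\le R^{-k}\max_I|P|.$$

Let $n_j$ be the largest $n$ under consideration with $2^{j-1}<R(n)\le2^j$, omitting $j$ if there is none. Apply Lemma 3 separately to even and odd $j$. It shows that $\sum(k/R)^2$ converges along the sequence $n_j$. In particular $k=[\kappa_{n_j}/21]$ for large $j$, and so $\sum\kappa_{n_j}^24^{-j}<\infty$. Now (15) and $R(n)=O(r_n)$ give (14). ∎

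**Corollary 1.** *On $\mathcal G_0$, at a given interior point and under (2), some fixed kernel attains the rate*
$$\frac{\log n}{n(\log\log n)^\alpha}$$
*if and only if $\alpha<1/2$. Kernels of growing order attain $\alpha=1$.*

We turn to larger classes. Let $M_0=1$ and $M_k=m_1\cdots m_k$, where
$$m_1\ge1,\qquad m_k/k\text{ is nondecreasing},\qquad m_{2k}=O(m_k).\tag{16}$$
Then $m_k/m_l\le C(k/l)^C$ for $l\le k$. Hence $m_k$ grows at most polynomially, and for some $B>1$,
$$\sup_l\,m_k^l/M_l=m_k^k/M_k\le B^k.$$
Consequently, if a real function $f$ and all its derivatives are bounded by 1 on $\mathbb R$, then
$$B^{-k}f(\xi(t-\cdot))\in\mathcal G(M)\qquad\text{for }|\xi|\le m_k.\tag{17}$$

The optimal rate among all linear estimates is $r_n/n$, where from now on
$$r_n=m_{[\log n]}.$$
We recall the standard argument. Take the kernels $\psi_k$ of [7, 10] with $k\sim\log n$ and $b=ck/m_k$, where $c$ is small. Taylor's formula gives $\beta\le Ck^{1/2}(ec)^k$, and Lemma 5 gives the stated rate. In the other direction, apply an estimate $\sum v_iY_i$ to the function (17) with $f(u)=(\sin u)/u$, $k=[\log n/(4\log B)]$ and $\xi=m_k$. Either the bias is at least $n^{-1/4}/2$, or $\sum v_if(m_k(t-i/n))\ge1/2$. In the second case $\sum v_i^2\ge cr_n/n$ by the Cauchy–Schwarz inequality.

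**Theorem 3.** *Let $\mathcal G=\mathcal G(M)$ satisfy (16), and let $T\subset(0,1)$ be a compact interval of positive length. Consider the requirement that a fixed kernel, with bandwidths satisfying (2), give $\mathrm{MSE}_n(t)=O(m_{[\log n]}/n)$*

(i) *at one given point $t\in T$;*

(ii) *at every $t\in T$, with bandwidths that may depend on $t$;*

(iii) *at every $t\in T$, with bandwidths that do not depend on $t$.*

*Such a kernel exists if and only if*
$$\sum_{k=1}^\infty\frac{k^{p-1}}{m_k^{\,p}}<\infty,\tag{18}$$
*where $p=2$ in case* (i), *$p=3/2$ in case* (ii), *and $p=1$ in case* (iii). *The kernel can then be chosen Lipschitz continuous and in $L_1$, and in cases* (ii) *and* (iii) *so that the rate holds uniformly on $T$.*

*Proof.* Write $\nu=2^j$. By Cauchy's condensation test, (18) is equivalent to
$$\sum_j(\nu/m_\nu)^p<\infty.\tag{19}$$

*Sufficiency.* Put $\rho=Am_\nu$, where $A\ge4$ is a large constant. At stage $j$ we choose window lengths $R=R_j(t)$ with $\rho\le R\le C\rho$.

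In cases (i) and (iii) take $R=\rho$. In case (ii) put $\Lambda=(\nu\rho)^{1/2}$, and let $R$ be the least number not below $\rho/t$ for which $(1-t)R$ is a multiple of $\Lambda$. As $t$ runs through $T$, the right endpoints $tR$ then stay in $[\rho,\rho+C\Lambda]$, and the left endpoints take at most $C\rho/\Lambda$ values.

Let $\mathcal A_j$ be a maximal $\nu$-separated subset of the set of endpoints at stage $j$. In all three cases,
$$\#\mathcal A_j\le C(m_\nu/\nu)^{2-p}.$$
Give its points the width $w_a=4\nu$. For large $A$ we have $w_a\le|a|/2$. By (19), the sum of $w_a^2/a^2$ over all stages is finite.

The sum $\sum|h_a'(z)|$ is bounded. Indeed, by (8), the points with $|a|\notin[|z|/2,2|z|]$ contribute at most $C\sum w_a^2/a^2$. The others belong to a bounded number of stages, since $m_{2\nu}\ge2m_\nu$. Each stage contributes a bounded amount because its points are $\nu$-separated.

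Let $K=\pi^{-1}\operatorname{Im}H_0$, with $H_0$ from (10). Every endpoint $x$ at stage $j$ lies within $\nu$ of $\mathcal A_j$, so (9) gives
$$|L_{x,q}H_0|\le2^{q+1}e^{-\nu}.$$
For $g\in\mathcal G(M)$, the function $f=g(t-\cdot/R)$ satisfies $|f^{(q)}|\le4^{-q}$ for $q\le\nu$. Lemma 4 with $k=\nu$ yields $\beta(t,R)\le Ce^{-\nu}$. Use stage $j$ when $\nu/2<\log n\le\nu$. Then (2) holds, and Lemma 5 gives the rate uniformly in $t$.

*Necessity.* For an integer $A$, let $T_A$ be the set of those points $t$ under consideration at which the window length $R=1/b$ satisfies
$$R\le Ar_n,\qquad\beta(t,R)\le n^{-1/3}\qquad\text{for all }n\ge A.$$
By (13) these sets exhaust the points under consideration. Fix $A$ so that $T_A$ is nonempty in case (i) and has positive outer measure in cases (ii) and (iii).

For large $j$ take $n=\lceil(eB)^{3\nu}\rceil$. For $t\in T_A$ let $I=I(t,R)$ be the window used at this sample size. Applying (17) to translates of the cosine, we get
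$$|\Delta_I(e^{i\xi\,\cdot})|\le e^{-\nu}\qquad\text{for }|\xi|\le m_\nu/R.\tag{20}$$
Since $V(K)=1$, Plancherel's theorem shows that $R\ge m_\nu/13$. Since $r_n\le Cm_\nu$, there is $0<\theta<1$, independent of $j$ and $t\in T_A$, such that
$$m_\nu/13\le R\le\rho_j:=m_\nu/\theta.$$
Thus (20) holds for $|\xi|\le\theta$. Letting $j\to\infty$, we find that the Fourier transform $\hat K$ equals 1 almost everywhere on $[-\theta,\theta]$. Hence
$$H_K(z)=i\int_\theta^\infty e^{i\xi z}(\hat K(\xi)-1)\,d\xi,$$
and $e^{-i\theta z}H_K(z)$ is bounded for $y\ge6$. By (3) and the Phragmén–Lindelöf principle, $|H_K(z)|\le e^{-\theta(y-6)}$ there. Consequently
$$\theta\le\gamma_j:=\gamma(K,4\rho_j)\le C_0.$$

We apply Lemma 1 with $\gamma=\gamma_j$ and $k=[c_1\nu]$, where
$$0<c_1\le\theta/1000,\qquad c_1\log(24C_0/\theta)\le1.$$
Then $\lambda=k/\gamma_j\asymp\nu$ does not depend on $t$, and $\lambda\le R/24$. Also $k\ge(\log R)^2$ for large $j$. Since $\pi/R\le\theta/(24k)$, there is a multiple $\tau$ of $\pi/R$ with $\theta/24\le k\tau\le\theta/12$. It satisfies $\theta/(24C_0)\le\tau\lambda\le1/12$. Put
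$$Q(z)=\Big(\frac{\sin\tau(z-tR)}{\tau\lambda}\Big)^k.$$
The sine vanishes at both endpoints of $I$, and on $\Gamma$ its modulus is at most $\tau|y|e^{\tau|y|}$. As $se^{s/12}\le e^s$ for $s\ge0$, we obtain $|Q|\le e^{\gamma|y|}$ on $\Gamma$. At the points in (5), $|Q|\ge3^k$.

Further, $Q$ is a sum of exponentials with frequencies $|\xi|\le k\tau\le\theta$. The moduli of their coefficients add up to at most $(\tau\lambda)^{-k}\le e^\nu$. The identity
$$\frac{e^{i\xi u}-e^{i\xi z}}{u-z}=i\int_0^\xi e^{isu}e^{i(\xi-s)z}\,ds$$
and (20) therefore give the second inequality in (5). So Lemma 1 applies to each of these windows.

Let $\mathcal E_j$ be the set of their endpoints, for $t\in T_A$. Let $N_j$ be the least number of intervals of length $\nu$ that cover $\mathcal E_j$. The $\eta\lambda/4$-neighbourhood $\Sigma$ of $\mathcal E_j$ has measure at least $c\nu N_j$. Apply Lemma 2 to $v=-\log|H_K|-\gamma_j(y-6)$ with $\rho=\rho_j$. As $4\rho_{j-1}\le2\rho_j$, it gives
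$$\gamma_{j-1}-\gamma_j\ge cN_j(\nu/m_\nu)^2.$$
Summing over $j$ and using (4), we obtain
$$\sum_jN_j(\nu/m_\nu)^2<\infty.\tag{21}$$

It remains to bound $N_j$ from below. In case (i), $N_j\ge1$. In case (iii), $R$ is the same for all $t$, so $\mathcal E_j\supset RT_A$ and $N_j\ge cm_\nu/\nu$.

In case (ii), a window $[a_1,a_2]$ determines its point by $t=a_2/(a_2-a_1)$. If two windows have their respective endpoints in the same pair of covering intervals, their points differ by at most $39\nu/m_\nu$. Hence $T_A$ is covered by $N_j^2$ intervals of this length, and $N_j\ge c(m_\nu/\nu)^{1/2}$.

In each case $N_j\ge c(m_\nu/\nu)^{2-p}$, and (21) implies (19). ∎

For $p=1$, condition (18) reads $\sum1/m_k<\infty$. This is the Denjoy–Carleman condition for the class not to be quasi-analytic [8, Chap. IV]. The following scale of classes shows that the three cases are different.

**Corollary 2.** *Let $m_k=k\log^\alpha(k+e)$ with $\alpha\ge0$. Under (2), some fixed kernel attains the rate $\log n\,(\log\log n)^\alpha/n$ on $\mathcal G(M)$*

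(i) *at a given interior point if and only if $\alpha>1/2$;*

(ii) *on $T$ with local bandwidths if and only if $\alpha>2/3$;*

(iii) *on $T$ with a common bandwidth if and only if $\alpha>1$.*

*Kernels of growing order attain this rate for every $\alpha\ge0$.*

The lower bounds concern the estimate (1) as it stands. Renormalizing the weights or using boundary kernels changes the kernel with $b$, and such estimates are not covered. The class $\mathcal G_0$ does not satisfy (16), and we leave open the exact counterparts of (14) for local and for common bandwidths on an interval.
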